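# A Short Proof of Non-Zeno Behavior and Ultimate Boundedness in Event-Triggered Parameterized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Rajan and Tallapragada on event-triggered parameterized control (ETPC) of nonlinear systems. The assumptions are theirs: a locally Lipschitz plant, a locally Lipschitz input-to-state stabilizing feedback, bounded disturbances, and linearly independent $C^1$ basis functions that include a constant. For a positive disturbance bound, each update places the state–input pair at a positive distance from the triggering set, and the pair then moves at bounded speed. This yields a positive lower bound on the inter-event times (IETs), uniform over bounded sets of initial states, and global uniform ultimate boundedness follows. The argument covers every ratio $r\in[0,1)$ of update tolerance to triggering threshold, whereas the original proof restricts $r$ in terms of the initial state. For a zero disturbance bound, we prove convergence without Zeno behavior, with the convention that triggering stops at the origin.

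## I. INTRODUCTION

Event-triggered control (ETC) saves communication by updating the input only when a state-dependent condition is met. In ETPC, an update carries the coefficients of a time-varying input, obtained by a constrained least-squares fit to a predicted control signal. Two features separate its analysis from that of zero-order-hold (ZOH) control: the input moves between events, and an update need not reset the actuation error to zero. We show that both can be handled without solving the fitting problem or differentiating the error.

### A. Literature Review

The Lyapunov argument for relative-threshold triggering is due to Tabuada [1]. Tallapragada and Chopra [2] suspend triggering near the origin to obtain ultimate boundedness. A common way to bound IETs is to estimate the time a scalar function needs to rise between two levels; see [1] and [3, Lemma 1]. In hybrid systems theory, Sanfelice, Goebel and Teel [4] show that, under regularity conditions, precompact solutions have uniformly separated jumps if every jump lands outside the jump set. Our separation argument is an elementary instance of that idea.

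Rajan and Tallapragada introduced ETPC for linear systems in [5] and treated disturbed nonlinear systems in [6]. Their result [6, Theorem 7] is our subject, and theirs is the only earlier proof of it known to us. It bounds the coefficients by solving the Karush–Kuhn–Tucker (KKT) conditions in three cases. It then uses Dini derivatives to estimate the growth of the error between two worst-case levels. The related analysis for unicycle robots [7], in which the error is reset exactly, also solves the optimality conditions and estimates error growth. Reference [8] studies ETPC for discrete-time linear systems.

### B. Contributions

- We prove [6, Theorem 7], under its own assumptions, from one short lemma and the usual Lyapunov inequality. A triangle inequality replaces the KKT analysis, and the distance between two disjoint sets replaces the error-growth estimate. No result of [1]–[8] is invoked.
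- For a positive disturbance bound, the same proof covers every $r\in[0,1)$ and every initial state. An example shows that $r=1$ cannot be included.
- We treat separately a zero disturbance bound, for which the range of $r$ in [6] is empty. There we prove convergence and finiteness of the number of events on bounded intervals, with triggering stopped at the origin.

### C. Notation

We write $\mathbb N_0=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_T=(\int_0^T v(\tau)^2\,d\tau)^{1/2}$. The class $\mathcal K_\infty$ consists of the continuous increasing bijections of $[0,\infty)$. Solutions of differential equations are locally absolutely continuous, and statements about their derivatives hold almost everywhere.

## II. PROBLEM SETUP

This section recalls the setting of [6].

### System Dynamics and Control Law

The plant is
$$\dot x=f(x,u,d),\qquad t\ge t_0=0, \tag{1}$$
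with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and measurable disturbance $d(t)\in\mathbb R^q$. Fix basis functions $\phi_0,\dots,\phi_p:[0,\infty)\to\mathbb R$. At the update time $t_k$, the actuator receives vectors $\mathbf a_1(k),\dots,\mathbf a_m(k)\in\mathbb R^{p+1}$ and applies
$$u_i(t_k+\tau)=g(\mathbf a_i(k),\tau),\quad 0\le\tau<t_{k+1}-t_k,\qquad g(a,\tau):=\sum_{j=0}^p a_j\phi_j(\tau). \tag{2}$$

### Assumptions

**(A1)** There are a feedback $\gamma:\mathbb R^n\to\mathbb R^m$, a $C^1$ function $V:\mathbb R^n\to\mathbb R$, and $\alpha_1,\alpha_2,\alpha_3,\rho_1,\rho_2\in\mathcal K_\infty$ such that, for all $x,e,d$,
$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),$$
$$\frac{\partial V}{\partial x}f(x,\gamma(x)+e,d)\le-\alpha_3(\|x\|)+\rho_1(\|e\|)+\rho_2(\|d\|).$$

**(A2)** The maps $f$ and $\gamma$ vanish at the origin and are Lipschitz on compact sets.

**(A3)** The disturbance satisfies $\|d(t)\|\le D$ for all $t$, where $D\ge0$.

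**(A4)** The $\phi_j$ are $C^1$ and are linearly independent on $[0,T]$ for a fixed horizon $T>0$. The function $\phi_0$ is a nonzero constant.

Throughout, $e:=u-\gamma(x)$ is the actuation error.

### Objective

We seek a positive lower bound on the IETs $t_{k+1}-t_k$ and a *global uniform ultimate bound* $B$. The latter means that the trajectories from any bounded set of initial states are uniformly bounded and satisfy $\|x(t)\|\le B$ after a common finite time, for all disturbances allowed by (A3).

## III. DESIGN AND ANALYSIS OF THE EVENT-TRIGGERED CONTROLLER

Subsections A and B restate the controller of [6] without change. The proofs are in Subsection C.

### A. Control Law

Fix $\sigma\in(0,1)$ and $r\in[0,1)$, and put
$$\eta(s):=\tfrac1{\sqrt m}\,\rho_1^{-1}\!\left(r\tfrac\sigma2\alpha_3(s)\right).$$
At $t_k$, the controller computes the prediction
$$\dot{\hat x}=f(\hat x,\gamma(\hat x),0),\qquad \hat x(t_k)=x(t_k),\qquad \hat u(\tau):=\gamma(\hat x(t_k+\tau)).$$
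By (A1), $V(\hat x)$ is nonincreasing, so the prediction exists on the whole horizon. For each $i$, the coefficients are
$$\mathbf a_i(k)=\operatorname*{arg\,min}_{a\in\mathbb R^{p+1}}\|g(a,\cdot)-\hat u_i\|_T\quad\text{s.t.}\quad|g(a,0)-\hat u_i(0)|\le\eta(\|x(t_k)\|). \tag{3}$$
As noted in [6], the ZOH signal $g\equiv\hat u_i(0)$ is feasible. Thus (3) is a projection onto a nonempty closed convex set, and by (A4) it determines $\mathbf a_i(k)$ uniquely. Squaring and summing the $m$ constraints shows that the updated input satisfies
$$\rho_1(\|e(t_k)\|)\le r\tfrac\sigma2\alpha_3(\|x(t_k)\|). \tag{4}$$

### B. Event-Triggering Rule

Let $\epsilon:=\alpha_2\big(\alpha_3^{-1}(2\rho_2(D)/\sigma)\big)$, which is positive exactly when $D>0$. Define the closed set
$$E:=\left\{(x,u):\ \rho_1(\|u-\gamma(x)\|)\ge\tfrac\sigma2\alpha_3(\|x\|),\ \ V(x)\ge\epsilon\right\}.$$
Let $z=(x,u)$ be the state–input pair, continued from $t_k$ with its coefficients held fixed. The next update occurs at
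$$t_{k+1}=\min\{t>t_k:\ z(t)\in E\}, \tag{5}$$
with $t_{k+1}=\infty$ if there is no such time. We denote the closed loop (1), (2), (3), (5) by $\mathscr S$.

### C. Analysis of the Event-Triggered Control System

We need one lemma, which concerns a single update. The main theorem uses it with $b=0$.

**Lemma 1.** *Let (A1)–(A4) hold and $r\in[0,1)$. Let $0\le b\le c$ with $b+\epsilon>0$. There is $\tau^*>0$, independent of $k$, $x(t_k)$ and $d$, such that whenever $b\le V(x(t_k))\le c$, the pair $z$ exists and avoids $E$ on $[t_k,t_k+\tau^*]$.*

*Proof.* The prediction stays in the compact set $\{V\le c\}$, so $|\hat u_i|\le\Gamma:=\max_{V(x)\le c}\|\gamma(x)\|$. The optimal fit is at least as close to $\hat u_i$ as the ZOH signal is. Hence
$$\|g(\mathbf a_i(k),\cdot)\|_T\le\|\hat u_i\|_T+\|\hat u_i(0)-\hat u_i\|_T\le3\Gamma\sqrt T. \tag{6}$$
By (A4), $a\mapsto\|g(a,\cdot)\|_T$ is a norm on $\mathbb R^{p+1}$, so (6) bounds the coefficients. Since the $\phi_j$ are $C^1$, we get $\|\dot u\|\le\beta_1$ on $[t_k,t_k+T]$, where $\beta_1>0$ depends only on $c$ and the design data.

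By (4), $z(t_k)$ lies in the compact set
$$K:=\left\{(x,u):\ \rho_1(\|u-\gamma(x)\|)\le r\tfrac\sigma2\alpha_3(\|x\|),\ \ b\le V(x)\le c\right\}.$$
Since $r<1$, a point of $K\cap E$ would have $x=0$, and then $V(0)=0$ would force $b=\epsilon=0$. So $K$ is disjoint from the closed set $E$, and for some $\delta>0$ the closed $\delta$-neighborhood $N$ of $K$ also misses $E$.

As $N$ is compact, $\|f(x,u,d)\|$ has a bound $\beta_2$ for $(x,u)\in N$ and $\|d\|\le D$. While $z\in N$ and $t\le t_k+T$, the speed of $z$ is therefore at most $\beta_1+\beta_2$. So $z$ exists and remains in $N$ for at least the time
$$\tau^*:=\min\left\{T,\ \frac{\delta}{\beta_1+\beta_2}\right\}.\qquad\blacksquare$$

We can now prove the main result. Write $\lambda(s):=(1-\sigma)\,\alpha_3(\alpha_2^{-1}(s))$.

**Theorem 2** *(Positive IETs and global uniform ultimate boundedness).* *Let (A1)–(A4) hold with $D>0$, and let $r\in[0,1)$. For each $c\ge\epsilon$ there is $\tau^*>0$ with the following property. For every initial state with $V(x(0))\le c$ and every disturbance satisfying (A3), the solution of $\mathscr S$ is defined on $[0,\infty)$, and:*

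- *$t_{k+1}-t_k\ge\tau^*$ for every $k\in\mathbb N_0$ with $t_k<\infty$.*
- *$V(x(t))\le\max\{\epsilon,\ V(x(0))-\lambda(\epsilon)t\}$ for all $t\ge0$. In particular, $\alpha_1^{-1}(\epsilon)$ is a global uniform ultimate bound, valid for $t\ge(c-\epsilon)/\lambda(\epsilon)$.*

*Proof.* Take $\tau^*$ from Lemma 1 with $b=0$. Suppose $V(x(t_k))\le c$, as is true for $k=0$. Then $z$ avoids the closed set $E$ on $[t_k,t_k+\tau^*]$, so (5) is well defined and $t_{k+1}\ge t_k+\tau^*$.

Consider a time in $[t_k,t_{k+1})$ at which $V(x)\ge\epsilon$. The definition of $\epsilon$ gives $\rho_2(D)\le\frac\sigma2\alpha_3(\|x\|)$, and $z\notin E$ gives $\rho_1(\|e\|)<\frac\sigma2\alpha_3(\|x\|)$. By (A1),
$$\dot V\le-(1-\sigma)\alpha_3(\|x\|)\le-\lambda(V)\qquad\text{whenever }V\ge\epsilon. \tag{7}$$
Thus $V$ decreases on every interval on which it exceeds $\epsilon$, so it cannot rise above $c$. This excludes finite escape and gives $V(x(t_{k+1}))\le c$ if $t_{k+1}<\infty$.

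The argument therefore repeats at every update, proving the first claim and existence on $[0,\infty)$. By (7), $V$ falls at rate at least $\lambda(\epsilon)$ while it exceeds $\epsilon$, and once at or below $\epsilon$ it stays there. Together with $\alpha_1(\|x\|)\le V(x)$, this proves the second claim. $\blacksquare$

**Remark 3** *(Relation to the original theorem).* With $\bar\epsilon:=\max\{\epsilon,V(x(0))\}$, the IET claim of [6, Theorem 7] assumes
$$0\le r<\frac{\alpha_3(\alpha_2^{-1}(\epsilon))}{\alpha_3(\alpha_1^{-1}(\bar\epsilon))}, \tag{8}$$
and the ultimate bound is deduced there from that claim. Condition (8) forces $D>0$, and it forces $r<1$ because $\alpha_1\le\alpha_2$. Hence Theorem 2 with $c=\bar\epsilon$ gives both conclusions whenever (8) holds.

Condition (8) arises in [6] from comparing the largest updated error with the smallest triggering error, although these may occur at different states. The sets $K$ and $E$ compare them at the same state, for which $r<1$ suffices. The Lyapunov step (7) is the same as in [6]. •

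This completes the proof of the original theorem. Its boundedness claim does not repeat (8), however, and could be read as including $D=0$. The bound is then zero and must be understood asymptotically, as $\dot x=-x+u+d$ with $\gamma=0$ shows. Moreover, an update at $x=0$ gives $u\equiv0$ and $x\equiv0$, after which the set in (5) has no minimum. We adopt the convention that no event follows such an update. The next result covers this reading.

**Proposition 4** *(Zero disturbance bound).* *Let (A1)–(A4) hold with $D=0$, let $r\in[0,1)$, and adopt the convention above. Every solution of $\mathscr S$ is defined on $[0,\infty)$, has finitely many events on bounded intervals, and satisfies*
$$V(x(t))\le\max\{\ell,\ V(x(0))-\lambda(\ell)t\}\qquad\text{for all }\ell>0,\ t\ge0.$$
*In particular, $x(t)\to0$ uniformly over bounded sets of initial states.*

*Proof.* If $x(t_k)\ne0$, Lemma 1 with $b=c=V(x(t_k))$ shows that (5) is well defined. Inequality (7) holds as before, so $V$ is nonincreasing and there is no finite escape. All claims follow from (7) once we exclude $t_k\uparrow t^*<\infty$ with every $x(t_k)\neq0$.

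Suppose this occurs. Then $x(t)\to0$ as $t\uparrow t^*$. Otherwise Lemma 1, with $b=\lim_{t\uparrow t^*}V(x(t))>0$ and $c=V(x(0))$, would bound the IETs from below.

The state and all predictions lie in one compact sublevel set of $V$, so the following constants are independent of $k$. By (A2) and Grönwall's inequality, $|\hat u_i|\le C_1\|x(t_k)\|$ on $[0,T]$. Using this bound for $\Gamma$ in (6) gives $\|u\|\le C_2\|x(t_k)\|$ on $[t_k,t_{k+1})$ whenever $t^*-t_k\le T$.

For such $k$, let $M_k:=\sup_{[t_k,t^*)}\|x\|>0$. Then $\|u\|\le C_2M_k$ on $[t_k,t^*)$, and (A2) gives $\|\dot x\|\le C_3M_k$ there. Integrating backward from $t^*$ yields $M_k\le C_3(t^*-t_k)M_k$, which is impossible for large $k$. $\blacksquare$

## IV. NUMERICAL EXAMPLE

The following example, which can be checked by hand, illustrates the range of $r$. Take
$$\dot x=9x+u+d,\qquad\gamma(x)=-10x,\qquad V(x)=x^2/2.$$
Since $x(-x+e+d)\le-x^2/2+e^2+d^2$, (A1) holds with $\alpha_i(s)=s^2/2$ and $\rho_i(s)=s^2$. Choose the basis $\{1,\tau\}$ and the values $T=1$, $\sigma=0.64$, $D=0.4$. Then
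$$\epsilon=0.5,\qquad\eta(s)=0.4\sqrt r\,s,\qquad E=\{|e|\ge0.4|x|,\ |x|\ge1\}.$$
For $x(0)=10$, condition (8) requires $r<0.01$, while Theorem 2 applies to every $r\in[0,1)$.

Now take $r=1$, $x(0)=10$ and $d\equiv0$, so that $\hat u(\tau)=-100\exp(-\tau)$. The unconstrained least-squares line has intercept $200-800\exp(-1)\approx-94.3$, outside the allowed interval $[-104,-96]$. By convexity, the solution of (3) is
$$a_0=-96,\qquad a_1=3\int_0^1\tau\,(\hat u(\tau)+96)\,d\tau=600\exp(-1)-156\approx64.7.$$
The quantity $e-0.4x=u+9.6x$ vanishes at $t=0$ and has derivative $a_1-57.6>0$ there. Hence $z(t)\in E$ for all small $t>0$, and the minimum in (5) does not exist. Theorem 2 therefore does not extend to $r=1$.

## V. CONCLUSION

We reproved the ETPC theorem of Rajan and Tallapragada from a comparison with the ZOH signal, the separation of two sets, and a Lyapunov inequality. Under (A1)–(A4) with $D>0$, its conclusions hold for every $r\in[0,1)$, so the tolerance can be chosen without knowing the initial state. For $D=0$, with triggering stopped at the origin, we obtained convergence without Zeno behavior, but no uniform IET bound is claimed. The bound $\tau^*$ is a worst-case estimate and does not quantify the benefit of a richer basis.
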